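# The cubature filter at high signal-to-noise ratio: a sharp threshold and a phantom sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many time steps cubature on Wiener space needs in the non-linear filtering problem when the signal-to-noise ratio $\kappa$ is large. The answer depends on the number $\ell$ of Gaussian moments matched by the end points of the cubature paths. For smooth uniformly elliptic models and a formula of degree $m\ge2$ iterated $n$ times, the $L^1$ distance between the unnormalised cubature filter and Picard's filter is $O(\kappa^{\ell/2}n^{-(\ell-1)/2}+(\kappa/n)^{(m-1)/2})$. For every formula, the resulting threshold $n\asymp\kappa^{\ell/(\ell-1)}$ is attained by a Brownian signal with a linear sensor. At the threshold we identify the limit of the cubature filter in a planar model in which one coordinate is independent of the data. The limit is the filter for a fictitious sensor of that coordinate, fed with pure noise. This is proved for data from Picard's discrete observation model and, when $\ell\le3$, for continuous time data.

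**Keywords:** Cubature on Wiener space; small observation noise; lower bounds; Wiener chaos

## 1 Introduction

In stochastic filtering one computes the conditional law $\pi$ of a diffusion $X$, the *signal*, given an *observation process* $dY_t=\kappa h(X_t)dt+dW_t$. The function $h$ is the sensor and $\kappa$ is the signal-to-noise ratio. A numerical method replaces the law of $X$ by a simpler one and then applies Bayes' formula. As $\kappa$ grows, the likelihood becomes sensitive to finer details of the signal, and at some point it detects the replacement.

Cubature on Wiener space, due to Kusuoka [11] and Lyons and Victoir [13], replaces $X$ by a Markov chain on a finite tree. Crisan and Ghazali [5] combined it with Picard's discretization of the likelihood [15]. They proved that $n$ steps of a formula of degree $m$ approximate Picard's filter with error $Cn^{-(m-1)/2}$. Crisan and Ortiz-Latorre [7] obtained the Kusuoka-Lyons-Victoir (KLV) particle filter by pruning the tree to $N$ particles, and stated an error bound $C(N^{-1/2}+n^{-1})$ for it. In their experiments degrees 3 and 5 give the same rate, and Picard's discretization is identified as the bottleneck; see also [8].

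These estimates concern a fixed noise level, and they use moment bounds for the likelihood of size $\exp(C\kappa^2)$. The noise level is also fixed in the error expansions of [6] and [14]. Cubature filters for discrete observations are developed in [12] and [17]. We know of no earlier result giving the sharp dependence of the cubature error on $\kappa$.

In this paper we find that dependence for smooth uniformly elliptic models. Let $\ell\ge m$ be the number of Gaussian moments matched by the end points of the cubature paths, and put
$$\tau_n=\kappa^{\ell/2}n^{-(\ell-1)/2}.$$
We show that the $L^1$ distance between the unnormalised cubature filter and Picard's filter is at most $C(\tau_n+(\kappa/n)^{(m-1)/2})$, with $C$ independent of $\kappa$. For every formula there is a linear Gaussian model in which, as $n\to\infty$, this distance vanishes only if $\tau_n\to0$. In particular, the noise level at which $n$ steps of a simple random walk become indistinguishable from a Gaussian walk is $n^{1/3}$. The coupling of Komlós, Major and Tusnády [10] gives indistinguishability only above $n^{1/2}\log n$.

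Our main result describes what happens at the threshold. We take a planar Brownian motion and observe its first coordinate, so the exact filter learns nothing about the second. We drive the signal in a frame that turns with the second coordinate. When $\tau_n\to\tau\in(0,\infty)$, the cubature filter for that coordinate converges in law to the filter of a different problem, with an explicit sensor $\tau g$ and pure noise as data. We call $g$ the *phantom sensor*. This holds for every formula when the data follow Picard's discrete observation model, and for $\ell\le3$ when they follow the continuous one. For the usual four-path formula of degree 3, an error bound $C(N^{-1/2}+n^{-1})$ under the law of the data therefore requires $C\gtrsim\kappa^{3/2}$. With $n\asymp\kappa^{3/2}$ steps in this model, that formula gives an inconsistent cubature filter and every formula of degree 5 gives a consistent one.

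Several of the tools are classical. The change of scale comes from small noise filtering [16]. We telescope along backward functions as in [18], and use Bernstein's gradient method in semigroup form [2]. The limit theorem uses diagram estimates as in [3] and term by term convergence of a chaos expansion as in [1]. The main new step is an energy estimate under the cubature law, which is singular with respect to the law of the signal.

Section 2 fixes the notation and Section 3 proves the upper bound. In Section 4 we introduce the planar model and expand its cubature filter. Section 5 contains the limit theorem and the lower bounds.

## 2 Basic notation and preliminaries

### 2.1 The filtering model

Let $B$ and $W$ be independent Brownian motions, with $B$ of dimension $p$. For $t\in[0,1]$ and $\kappa\ge1$ let
$$dX_t=V_0(X_t)dt+\sum_{i=1}^pV_i(X_t)\circ dB^i_t,\quad X_0=x_0\in\mathbb R^d,\qquad Y_t=\kappa\int_0^th(X_s)ds+W_t .$$
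We write $\mathbb P$ for the law of this system, $\pi$ for the conditional law of $X_1$ given $Y$, and $V$ for the matrix with columns $V_1,\dots,V_p$. Our standing assumption is the following.

**(A)** The vector fields belong to $C_b^\infty$, the matrix $VV^\top$ is uniformly positive definite, and $h$ is smooth with bounded derivatives of every order $\ge1$.

The sensor itself may be unbounded, so (A) covers the Beneš model used as a benchmark in [7]. Constants $c,C>0$ depend on the vector fields, on $h$ and on the cubature formula, but never on $n$ or $\kappa$.

### 2.2 Cubature formulas and their end points

A cubature formula of degree $m\ge2$ is a probability measure on finitely many continuous paths of bounded variation on $[0,1]$. It gives the same expectations as Wiener measure to the iterated Stratonovich integrals of degree at most $m$, where a time integration counts twice.

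Let $\bar X_s$ be obtained by solving the signal equation along a random cubature path rescaled to $[0,s]$. For $s\le1$ and $f\in C_b^\infty$, uniformly in the starting point,
$$|\mathbb Ef(\bar X_s)-\mathbb Ef(X_s)|\le Cs^{(m+1)/2}\|f\|_{m+2},\tag{2.1}$$
where $\|f\|_K=\max_{|\alpha|\le K}\sup|\partial^\alpha f|$; see [13] or [7, Proposition 3.6]. The *cubature chain* makes independent steps of this kind with $s=1/n$, along the grid $t_j=j/n$.

Let $\zeta\in\mathbb R^p$ be the end point of the random cubature path. Define $\ell$ as the largest integer such that $\zeta$ and $B_1$ have the same moments up to order $\ell$. Monomials in the end point are linear combinations of iterated integrals, so $\ell\ge m$. Since $\zeta$ has finite support, $\ell<\infty$. We set
$$r=\ell+1,\qquad q=2\ell,\qquad \chi(e)=\mathbb E(e\cdot\zeta)^r-\mathbb E(e\cdot B_1)^r\quad(|e|=1).$$
By polarization, $\chi$ is not identically zero.

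### 2.3 Picard's filter and its cubature approximation

Put $y_j=\sqrt n\,(Y_{t_{j+1}}-Y_{t_j})$ and $y=(y_0,\dots,y_{n-1})$. Picard's filter is
$$\rho^n(\varphi)=\mathbb E\Big[\varphi(X_1)\prod_{j<n}\exp\Big(\frac{\kappa}{\sqrt n}h(X_{t_j})\cdot y_j-\frac{\kappa^2}{2n}|h(X_{t_j})|^2\Big)\Big],$$
where $y$ is held fixed. The cubature filter $\bar\rho^n$ is defined in the same way with the cubature chain in place of $X$. Their normalisations are $\pi^n$ and $\bar\pi^n$. Under the reference measure $\tilde{\mathbb P}$ the $y_j$ are independent standard Gaussians.

Let $\mathbb P^n$ be the law of *Picard's observation model*,
$$y_j=\kappa n^{-1/2}h(X_{t_j})+w_j,$$
where the $w_j$ are standard Gaussians, independent of each other and of $X$. Let $\mathbb Q^n$ be the law of the same model with the cubature chain as signal. For bounded measurable $F$,
$$\mathbb E_{\tilde{\mathbb P}}[F(y)\rho^n(\varphi)]=\mathbb E_{\mathbb P^n}[F(y)\varphi(X_1)],\qquad \mathbb E_{\tilde{\mathbb P}}[F(y)\bar\rho^n(\varphi)]=\mathbb E_{\mathbb Q^n}[F(y)\varphi(X_1)].\tag{2.2}$$

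### 2.4 Change of scale

Define
$$\delta=\frac\kappa n,\qquad \tau_n=\sqrt{n\delta^\ell},\qquad \varepsilon=\delta^{(\ell-1)/2}+\kappa^{-1/2}\delta^{(m-1)/2},\qquad \sigma=\varepsilon\sqrt{n\delta}=\tau_n+\delta^{(m-1)/2}.$$
In all the lemmas we assume $\delta\le1$.

Let $S_j=\sqrt\kappa X_{t_j}$ and $h_\kappa(x)=\sqrt\kappa\,h(x/\sqrt\kappa)$. Under both $\mathbb P^n$ and $\mathbb Q^n$ we have $y_j=\sqrt\delta\,h_\kappa(S_j)+w_j$. Under $\mathbb P^n$ the chain $S$ has kernel $P_\delta$, where $P_t=e^{tL}$ is the diffusion semigroup with vector fields $\kappa^{-1/2}V_0(\cdot/\sqrt\kappa)$ and $V_i(\cdot/\sqrt\kappa)$. These fields and $h_\kappa$ satisfy (A) uniformly in $\kappa$. We write $\bar P$ for the kernel of $S$ under $\mathbb Q^n$.

A measurable function $f(y_0,\dots,y_j,x)$ is *admissible* if it is smooth in $x$ and all the norms $\|f\|_K$ are finite. Derivatives are always taken in $x$, and suprema over all variables. The kernels $P_t$ and $\bar P$ act on $x$. We also define
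$$Gf(y_0,\dots,y_{j-1},x)=\mathbb Ef(y_0,\dots,y_{j-1},\sqrt\delta\,h_\kappa(x)+w_j,x),\qquad R=GP_\delta,$$
and $N_K(f)=\sum_{k=1}^K|D^kf|^2$. The notation $f(S_i)$ means that $f$ is evaluated at the actual observations and at $x=S_i$. By the Markov property,
$$\mathbb E_{\mathbb Q^n}Gf(S_j)=\mathbb E_{\mathbb Q^n}f(S_j),\qquad \mathbb E_{\mathbb Q^n}\bar Pf(S_j)=\mathbb E_{\mathbb Q^n}f(S_{j+1}).\tag{2.3}$$

For a sequence $u=(u_j)_{j=0}^n$ of admissible functions $u_j(y_0,\dots,y_{j-1},x)$, we call $s_j=u_j-Ru_{j+1}$ its *source*. From (2.3),
$$\mathbb E_{\mathbb Q^n}u_n(S_n)-u_0(S_0)=\sum_{j<n}\mathbb E_{\mathbb Q^n}\big[(\bar P-P_\delta)u_{j+1}-s_j\big](S_j).\tag{2.4}$$

## 3 An upper bound for the cubature error

### 3.1 The one step error

**Lemma 3.1** *For admissible $f$,*
$$(\bar P-P_\delta)f=\sum_{1\le|\alpha|\le q}\theta_\alpha\,\partial^\alpha f+O(\delta^{\ell+1/2}\|f\|_{q+1}),$$
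*where, with $V$ evaluated at $x/\sqrt\kappa$,*
$$\theta_\alpha(x)=\frac{\delta^{|\alpha|/2}}{\alpha!}\big(\mathbb E(V\zeta)^\alpha-\mathbb E(VB_1)^\alpha\big)+O(\kappa^{-1/2}\delta^{(m+1)/2}).\tag{3.1}$$
*In particular $|\theta_\alpha|\le C\varepsilon\delta$.*

**Proof.** Under both kernels the increment is $O(\sqrt\delta)$ in every moment norm. Taylor's formula gives the expansion, with $\alpha!\,\theta_\alpha$ equal to the difference between the $\alpha$-th moments of the two increments.

In the original variables these increments have the laws of $n^{-1/2}V\zeta+O(1/n)$ and $n^{-1/2}VB_1+O(1/n)$, again in every moment norm. Multiplying their moments by $\kappa^{|\alpha|/2}$ gives (3.1) with error $O(\kappa^{-1/2}\delta^{(|\alpha|+1)/2})$. This suffices when $|\alpha|>m$.

When $|\alpha|\le m$ the main term vanishes. Apply (2.1) to the monomial centred at the starting point, smoothly cut off outside the unit ball. The cut-off changes each moment by $O(n^{-(m+1)/2})$, so
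$$|\theta_\alpha|\le C\kappa^{m/2}n^{-(m+1)/2}=C\kappa^{-1/2}\delta^{(m+1)/2}.$$
The last assertion holds because the main term vanishes for all $|\alpha|\le\ell$. ■

### 3.2 An energy estimate under the cubature law

Summing Lemma 3.1 with uniform bounds on the derivatives would give a global error of order $\sigma\sqrt\kappa$. The next two lemmas remove the factor $\sqrt\kappa$.

**Lemma 3.2** *For every $K\ge1$ there is a constant $a\ge2$ such that*
$$\Gamma'(f)=\sum_{k=1}^Ka^{-k}|D^kf|^2,\qquad \Gamma(f)=f^2+\Gamma'(f)$$
*satisfy, for all admissible $f$,*
$$\Gamma(Rf)+\delta\,\Gamma'(Rf)+\delta\,G\Gamma'(P_\delta f)\le R\,\Gamma(f).\tag{3.2}$$

**Proof.** The constants in this proof do not depend on $a$. Let $v_t=P_tf$. The commutator $[L,D^k]v_t$ vanishes for $k=0$, and otherwise contains only derivatives of orders $1,\dots,k+1$. Ellipticity and Young's inequality give
$$(L-\partial_t)|D^kv_t|^2\ge c|D^{k+1}v_t|^2-C\sum_{l=1}^k|D^lv_t|^2 .$$
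Summing with weights $a^{-k}$, we get
$$(L-\partial_t)\Gamma'(v_t)\ge-C\Gamma'(v_t),\qquad (L-\partial_t)\Gamma(v_t)\ge(ca-C)\Gamma'(v_t).$$
Write $v=v_\delta$. The first inequality implies $P_s\Gamma'(v_{\delta-s})\ge e^{-C}\Gamma'(v)$ for $s\le\delta$. Integrating the derivative of $s\mapsto P_s\Gamma(v_{\delta-s})$ and using the second inequality, we obtain for large $a$
$$P_\delta\Gamma(f)\ge\Gamma(v)+4\delta\,\Gamma'(v).\tag{3.3}$$

Next let $u=Gv$ and $\varsigma_k^2=G|D^kv|^2-|GD^kv|^2$. Let $\phi$ be the density of $y_j$ given $S_j=x$. For $\alpha\ne0$, the variable $\partial_x^\alpha\phi/\phi$ has mean zero and $L^2$ norm at most $C\sqrt\delta$ under $\phi$. By Leibniz' rule and the Cauchy-Schwarz inequality,
$$|D^ku-GD^kv|\le C\sqrt\delta\sum_{l<k}\varsigma_l .$$
Use $(b+b')^2\le(1+\delta)b^2+2\delta^{-1}b'^2$ and $(1+\delta)^2\le1+3\delta$. For $k\ge1$ this gives
$$(1+\delta)|D^ku|^2\le(1+3\delta)G|D^kv|^2-\varsigma_k^2+C\sum_{l<k}\varsigma_l^2,$$
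while $u^2=G(v^2)-\varsigma_0^2$. In the weighted sum, the coefficient of $\varsigma_l^2$ is at most $a^{-l}(2C/a-1)$, which is negative for large $a$. Hence
$$\Gamma(u)+\delta\Gamma'(u)\le G\Gamma(v)+3\delta G\Gamma'(v).$$
Applying $G$ to (3.3) completes the proof. ■

Define the *energies* of a sequence $u$ by
$$\mathcal E_K(u)=\delta\sum_{j<n}\mathbb E_{\mathbb Q^n}N_K(u_{j+1})(S_j),\qquad \mathcal E(u)=\mathcal E_q(u).$$
By the Cauchy-Schwarz inequality,
$$\sum_{j<n}\mathbb E_{\mathbb Q^n}N_q(u_{j+1})^{1/2}(S_j)\le\sqrt{n/\delta}\;\mathcal E(u)^{1/2}.\tag{3.4}$$

**Lemma 3.3** *Let $u$ have source $s$, and let $U=\max_j\|u_j\|_{5q+1}$. Then*
$$\mathcal E(u)\le C\Big\{(1+\sigma^2)U^2+U\sum_{j<n}\mathbb E_{\mathbb Q^n}|s_j(S_j)|+\frac n\delta\max_j\|s_j\|_{4q}^2\Big\}.$$

**Proof.** Denote the expression in braces by $\mathcal R$. Fix $K\in\{q,3q\}$ and take $\Gamma$ from Lemma 3.2 with order $K+q$. We have
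$$u_j^2\le(Ru_{j+1})^2+2U|s_j|,\qquad \Gamma'(u_j)\le(1+\delta)\Gamma'(Ru_{j+1})+2\delta^{-1}\Gamma'(s_j).$$
Together with (3.2), these give
$$\delta\,G\Gamma'(P_\delta u_{j+1})\le R\Gamma(u_{j+1})-\Gamma(u_j)+2U|s_j|+2\delta^{-1}\Gamma'(s_j).\tag{3.5}$$

Write $f=u_{j+1}$. Taylor's formula for $t\mapsto P_tf$ at $t=\delta$ shows that $f-\sum_{i\le\ell}(-\delta L)^iP_\delta f/i!$ has $\|\cdot\|_K$ norm at most $C\delta^{\ell+1}U$. Since $L$ has no term of order zero,
$$N_K(f)\le C\Gamma'(P_\delta f)+C\delta^{2\ell+2}U^2.\tag{3.6}$$

For $1\le|\alpha|\le q$, the function $\partial^\alpha\Gamma(f)$ equals $2f\partial^\alpha f$ plus a linear combination of products of two derivatives of $f$. Both factors in each product have order between $1$ and $K+2q$. Lemma 3.1 therefore yields
$$|(\bar P-P_\delta)\Gamma(f)|\le C\varepsilon\delta\big(UN_q(f)^{1/2}+N_{K+2q}(f)\big)+C\delta^{\ell+1/2}U^2.\tag{3.7}$$

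Evaluate (3.5) at $S_j$, take expectations under $\mathbb Q^n$ and sum over $j$. In the term $R\Gamma(u_{j+1})$ replace $P_\delta$ by $\bar P$, at the cost (3.7). By (2.3), the first two terms on the right then telescope to at most $CU^2$. Using (3.4), (3.6) and $n\delta^\ell\le\sigma^2$, we find
$$\mathcal E_K\le C\big(\mathcal R+\sigma U\mathcal E_q^{1/2}+\varepsilon\,\mathcal E_{K+2q}\big).$$

Substitute the case $K=3q$ into the case $K=q$. Since $\varepsilon\le2$ and $\varepsilon^2\mathcal E_{5q}\le C\varepsilon^2n\delta U^2=C\sigma^2U^2$, we obtain
$$\mathcal E_q\le C(\mathcal R+\sigma U\mathcal E_q^{1/2}).$$
The energy is finite, so Young's inequality gives the result. ■

### 3.3 The global error

**Theorem 3.4** *Assume (A). For all $n\ge1$, $\kappa\ge1$ and $\varphi\in C_b^\infty(\mathbb R^d)$,*
$$\mathbb E_{\tilde{\mathbb P}}|\bar\rho^n(\varphi)-\rho^n(\varphi)|+\mathbb E_{\mathbb P^n}|\bar\pi^n(\varphi)-\pi^n(\varphi)|\le C\|\varphi\|_{10\ell+1}\Big(\frac{\kappa^{\ell/2}}{n^{(\ell-1)/2}}+\Big(\frac\kappa n\Big)^{(m-1)/2}\Big).$$

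**Proof.** The last factor is $\sigma$ and the left side is at most $4\|\varphi\|_0$. We may therefore assume $\sigma\le1$, and then $\delta\le1$.

Given $|F|\le1$, set $u_n=F(y)\varphi(x/\sqrt\kappa)$ and $u_j=Ru_{j+1}$. Then $u_0(S_0)=\mathbb E_{\mathbb P^n}[F\varphi(X_1)]$. By (3.2) with $K=5q+1$,
$$(1+\delta)\Gamma(u_j)\le\sup\Gamma(u_{j+1})+\delta\|u_n\|_0^2 .$$
Backward induction gives $\sup\Gamma(u_j)\le\sup\Gamma(u_n)$, so $U\le C\|\varphi\|_{10\ell+1}$. The source is zero, and Lemma 3.3 gives $\mathcal E(u)\le CU^2$. By (2.4), Lemma 3.1 and (3.4),
$$|\mathbb E_{\mathbb Q^n}[F\varphi(X_1)]-\mathbb E_{\mathbb P^n}[F\varphi(X_1)]|\le C\sigma\,\mathcal E(u)^{1/2}+C\tau_n^2U\le C\sigma U .$$
Taking the supremum over $F$ and using (2.2) bounds the first term. The second is bounded by integrating under $\tilde{\mathbb P}$ the inequality
$$\rho^n(\mathbf 1)\,|\bar\pi^n(\varphi)-\pi^n(\varphi)|\le\|\varphi\|_0|\bar\rho^n(\mathbf 1)-\rho^n(\mathbf 1)|+|\bar\rho^n(\varphi)-\rho^n(\varphi)|.\tag{3.8}$$
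■

## 4 A model with an unobserved coordinate

### 4.1 The model and its exact solution

Let $p\ge2$, and let $e,\tilde e\in C_b^\infty(\mathbb R;\mathbb R^p)$ be orthonormal at every point. Consider the Itô equation
$$dX^1_t=e(X^2_t)\cdot dB_t,\qquad dX_t^2=\tilde e(X_t^2)\cdot dB_t,\qquad X_0=0,\qquad h(x)=x^1.\tag{4.1}$$
Its Stratonovich form satisfies (A). By Lévy's theorem $X$ is a standard planar Brownian motion, so $X^2$ is independent of the data under both $\mathbb P$ and $\mathbb P^n$.

In this model we take test functions $\varphi\in C_b^\infty(\mathbb R)$ of the second coordinate. If $\beta$ denotes a real Brownian motion, then
$$\pi(\varphi)=\pi^n(\varphi)=\mathbb E\varphi(\beta_1).$$
Thus Picard's discretization makes no error on these test functions. Define the *phantom sensor*
$$g(z)=\frac{\chi(e(z))}{\sqrt{2^\ell\,r\,r!}} .$$
Limits in this section are taken along sequences $(\kappa,n)$ such that
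$$\kappa\to\infty,\qquad\tau_n\to\tau\in[0,\infty).\tag{4.2}$$
Since $\tau_n^2=\kappa\delta^{\ell-1}$, this implies $\delta\to0$.

### 4.2 Gaussian estimates

Under $\mathbb P^n$ the variables $\xi_i=(S^1_{i+1}-S^1_i)/\sqrt\delta$ are independent standard Gaussians, and
$$y=A\xi+w,\qquad (A\xi)_j=\delta\sum_{i<j}\xi_i .$$
Let $\Sigma=I+AA^\top$, $\hat\xi=\mathbb E_{\mathbb P^n}[\xi\,|\,y]$ and $M_{ij}=\mathbb E_{\mathbb P^n}[\hat\xi_i\hat\xi_j]$. We write $\mathbf 1$ also for the vector of ones.

**Lemma 4.1** *For every number of steps and every $\delta\le1$,*
$$|M_{ij}|\le C\delta e^{-\delta|i-j|/2},\qquad \delta\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\le3.\tag{4.3}$$
*Under (4.2), for intervals $J,J'\subset[0,1]$,*
$$\tau_n^{-2}\sum_{t_i\in J,\ t_j\in J'}M_{ij}^r\longrightarrow\frac{|J\cap J'|}{2^\ell r}.\tag{4.4}$$
*The total variation distance between the laws of $y$ under $\mathbb P$ and $\mathbb P^n$ is at most $C(\delta+\sqrt n\,\delta^2)$.*

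**Proof.** The last increment is not observed, so the last row and column of $M$ vanish. After deleting $\xi_{n-1}$ and $y_0$, the matrix $A$ is invertible and $M=(I+(A^\top A)^{-1})^{-1}$. For $0\le i,j\le n-2$ this says
$$(2+\delta^2)M_{ij}-M_{i-1,j}-M_{i+1,j}=\delta^21_{\{i=j\}},\qquad M_{-1,j}=M_{0j},\quad M_{n-1,j}=0.$$

Define $\vartheta>0$ by $2\cosh\vartheta=2+\delta^2$. Then $\vartheta\ge\delta/2$, and $\vartheta\sim\delta$ as $\delta\to0$. Put
$$\mu(k)=\frac{\delta^2e^{-\vartheta|k|}}{2\sinh\vartheta},\qquad M^\circ_{ij}=\mu(i-j)+\mu(i+j+1).$$
The solution of the difference equation is
$$M_{ij}=M^\circ_{ij}-M^\circ_{n-1,j}\,\frac{\cosh(\vartheta(i+1/2))}{\cosh(\vartheta(n-1/2))} .$$
Hence, for all $i,j<n$,
$$|M_{ij}-\mu(i-j)|\le C\delta\big(e^{-\vartheta(i+j)}+e^{-\vartheta(2n-2-i-j)}\big).$$
Both $i+j$ and $2n-2-i-j$ are at least $|i-j|$, which proves the first bound in (4.3).

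Replacing $M_{ij}$ by $\mu(i-j)$ changes the sum in (4.4) by $O(\delta^{r-2})=O(\tau_n^2/\kappa)$. Moreover $\sum_k\mu(k)^r\sim\delta^\ell/(2^\ell r)$, and the terms decay exponentially on the scale $1/\delta=o(n)$. This proves (4.4).

Next, $\delta\mathbf 1^\top\Sigma^{-1}\mathbf 1$ is the minimum of $|b|^2+|b'|^2$ subject to $Ab+b'=\sqrt\delta\,\mathbf 1$. Let $k=\lceil1/\delta\rceil$ and $b_i=\delta^{-1/2}k^{-1}1_{\{i<k\}}$. Then $|b|^2\le1$ and $|b'|^2\le\delta k\le2$.

Finally, integrating the Brownian covariance over the grid intervals shows that under $\mathbb P$ the centred Gaussian vector $y$ has covariance
$$\Sigma'=\Sigma+\tfrac12\delta^2\mathbf 1\mathbf 1^\top-\tfrac16\delta^2I .$$
Since $\Sigma\ge I$, the Hilbert-Schmidt norm of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ is at most $\frac32\delta+\frac16\sqrt n\,\delta^2$. The Gaussian relative entropy formula and Pinsker's inequality give the last assertion. ■

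We use three standard facts about Wick products; see [9].

* **(W1)** Conditioning a Wick monomial in the $\xi_i$ on $y$ gives the same Wick monomial in the $\hat\xi_i$.
* **(W2)** A product of Wick monomials is a sum over partial pairings of factors from different monomials. Each term is the product of the covariances of the pairs times the Wick product of the unpaired factors. The expectation retains the complete pairings, and the joint cumulant retains the connected complete pairings.
* **(W3)** Let $\psi$ be the density of $y$ and let $\Psi$ belong to its $k$-th Wiener chaos. For a vector $v$, the function $\partial_v(\Psi\psi)/\psi$ belongs to the $(k+1)$-th chaos. Its $L^2$ norm is at most $((k+1)v^\top\Sigma^{-1}v)^{1/2}$ times that of $\Psi$.

Let $H_r$ be the monic Hermite polynomial of degree $r$ and let $\nu=(2^\ell r/r!)^{1/2}$. For a bounded function $f$ on the simplex $\Delta_k=\{0\le z_1\le\dots\le z_k\le1\}$, define
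$$I_k^n(f)=\Big(\frac\nu{\tau_n}\Big)^k\sum_{0\le i_1<\dots<i_k<n}f(t_{i_1},\dots,t_{i_k})\,\mathbb E_{\mathbb P^n}[H_r(\xi_{i_1})\cdots H_r(\xi_{i_k})\,|\,y].$$
Let $I_k(f)$ be the iterated Itô integral of $f$ over $\Delta_k$ with respect to a real Brownian motion $Z$. For $k=0$, both are equal to the constant $f$.

**Lemma 4.2** *With $C$ independent of $k$,*
$$\mathbb E_{\mathbb P^n}I_k^n(f)^2\le\frac{C^k}{n^k}\sum_{i_1<\dots<i_k}f(t_{i_1},\dots,t_{i_k})^2+\frac{C_k}\kappa\sup f^2.\tag{4.5}$$
*This remains true if the model is run for fewer than $n$ steps, with the same $\delta$ and the same normalisation. Under (4.2), for continuous $f_1,\dots,f_l$, the vector $(I_k^n(f_k))_{k\le l}$ converges in law to $(I_k(f_k))_{k\le l}$.*

**Proof.** Consider a connected $r$-regular multigraph on $v$ vertices. Give each vertex an index, give an edge with indices $i,j$ the weight $|M_{ij}|$, and sum the product of the weights over all indices. By (4.3), the edges outside a spanning tree are bounded by $C\delta$, and each tree edge sums to $O(1)$. The total is at most
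$$C_v\,n\,\delta^{rv/2-(v-1)}=C_v\,\tau_n^v\,\kappa^{1-v/2}.\tag{4.6}$$

By (W1), the conditional expectation in $I_k^n(f)$ is the Wick monomial $:\!\hat\xi_{i_1}^r\cdots\hat\xi_{i_k}^r\!:$. By (W2), the second moment is a sum over pairings, each of which defines a bipartite $r$-regular multigraph on $2k$ vertices. Graphs with a component of four or more vertices contribute at most $C_k\kappa^{-1}\sup f^2$, by (4.6).

The remaining graphs match the vertices in pairs, and each matching comes from $(r!)^k$ pairings. We have $\sum_j|M_{ij}|^r\le C\tau_n^2/n$. Bounding the product of two values of $f$ by the mean of their squares gives the first term of (4.5). Only (4.3) was used, so the argument also applies to a shorter run.

For an interval $J$, put $Z^n(J)=I_1^n(1_J)$. By (4.4), the covariance of $Z^n(J)$ and $Z^n(J')$ tends to $|J\cap J'|$. By (W2) and (4.6), joint cumulants of order $v\ge3$ are $O(\kappa^{1-v/2})$. Thus these variables converge jointly to the increments of $Z$.

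Now let $f=1_{J_1\times\dots\times J_k}$, where $J_1<\dots<J_k$ are intervals at mutual distance at least $b>0$. By (W2), every term of $\prod_iZ^n(J_i)-I_k^n(f)$ contains a covariance between different intervals. Each $\hat\xi_i$ has variance at most $C\delta$, so this difference has $L^2$ norm at most
$$C_k(n\delta^{r/2}/\tau_n)^ke^{-b\kappa/2}=C_k\kappa^{k/2}e^{-b\kappa/2}\longrightarrow0.$$
The joint convergence therefore holds for linear combinations of such indicators. These are dense in $L^2(\Delta_k)$. Inequality (4.5), convergence of Riemann sums and Itô's isometry extend it to continuous kernels. ■

### 4.3 Expansion of the cubature filter

Put
$$\Lambda^n(\varphi)=\frac{\bar\rho^n(\varphi)}{\rho^n(\mathbf 1)},\qquad f_k(z_1,\dots,z_k)=\mathbb E[\varphi(\beta_1)g(\beta_{z_1})\cdots g(\beta_{z_k})].$$

**Proposition 4.3** *Assume (4.2). There are finite numbers $\alpha_l$ tending to zero, with $\alpha_1=0$ if $\tau=0$, such that for every fixed $l$*
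$$\mathbb E_{\mathbb P^n}\Big|\Lambda^n(\varphi)-\sum_{k=0}^l\tau_n^kI_k^n(f_k)\Big|\le\tau_n(\alpha_l+o(1))+C_l\,\delta^{(m-1)/2}.$$

**Proof.** Fix $|F|\le1$; all estimates are uniform in $F$. Constants may now depend on $\varphi$ and on $\sup\tau_n$. Dependence on $k$ or $l$ is shown by a subscript.

*Step 1: the leading local error.* Set
$$\gamma(x)=\frac{\chi(e(x^2/\sqrt\kappa))}{r!}=\nu\,g(x^2/\sqrt\kappa),\qquad \mathcal Tf=\delta^{r/2}\gamma\,P_\delta\partial_1^rf .$$
Expanding $\partial_1^rf$ to order $q-r$ inside $P_\delta$ gives
$$\mathcal Tf=\delta^{r/2}\gamma\,\partial_1^rf+O\big(\delta^{(r+1)/2}N_q(f)^{1/2}+\delta^{\ell+1/2}\|f\|_{q+1}\big).$$
The coefficient $\delta^{r/2}\gamma$ is the main term of (3.1) for $\alpha=(r,0)$. Every other derivative of order $r$ is a derivative of $\partial_2f$ of order $r-1\ge1$. Hence Lemma 3.1 and (3.4) give, for any sequence $u$ and with $U$ as in Lemma 3.3,
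$$\sum_j\mathbb E_{\mathbb Q^n}|\mathcal Tu_{j+1}|(S_j)\le C\tau_n\mathcal E(u)^{1/2}+C\tau_n^2\sqrt\delta\,U\tag{4.7}$$
and
$$\begin{aligned}\sum_j\mathbb E_{\mathbb Q^n}|(\bar P-P_\delta-\mathcal T)u_{j+1}|(S_j)\le{}&C\tau_n\mathcal E(\partial_2u)^{1/2}+C\tau_n^2\sqrt\delta\,U\\&+C(\tau_n\sqrt\delta+\delta^{(m-1)/2})\,\mathcal E(u)^{1/2}.\end{aligned}\tag{4.8}$$

*Step 2: backward functions.* For $k\ge0$ define
$$u_j^{(k)}=\mathbb E_{\mathbb P^n}\Big[F(y)\varphi(X_1^2)\sum_{j\le i_1<\dots<i_k<n}\ \prod_{b=1}^k\gamma(S_{i_b})H_r(\xi_{i_b})\ \Big|\ y_0,\dots,y_{j-1},\ S_j=x\Big],$$
where the sum is $1$ for $k=0$. Put $u^{(-1)}=0$. Separate the terms with $i_1=j$ and use the Gaussian identity
$$\mathbb E[H_r(\xi)f(z+\sqrt\delta\,\xi)]=\delta^{r/2}\,\mathbb Ef^{(r)}(z+\sqrt\delta\,\xi).$$
This shows that the source of $u^{(k)}$ is
$$s_j^{(k)}=G\mathcal Tu_{j+1}^{(k-1)} .$$

We have $u_n^{(k)}=0$ for $k\ge1$. Since $S^2$ is independent of $(\xi,w)$,
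$$u_0^{(k)}(0)=\mathbb E_{\mathbb P^n}[F\tau_n^kI_k^n(f_k)].$$
Add the identities (2.4) for $k=0,\dots,l$. By (2.2) and (2.3),
$$\begin{aligned}\mathbb E_{\mathbb P^n}\Big[F\Big(\Lambda^n(\varphi)-\sum_{k\le l}\tau_n^kI_k^n(f_k)\Big)\Big]={}&\sum_{k\le l}\sum_j\mathbb E_{\mathbb Q^n}(\bar P-P_\delta-\mathcal T)u^{(k)}_{j+1}(S_j)\\&+\sum_j\mathbb E_{\mathbb Q^n}\mathcal Tu_{j+1}^{(l)}(S_j).\end{aligned}\tag{4.9}$$

*Step 3: uniform bounds.* Let $y^\circ$ be the vector of observations at times $j,\dots,n-1$ generated from $S_j^1=0$, and let $\psi$ be its density. Starting instead from $x^1$ translates this vector by $x^1v$, where $v=\sqrt\delta\,\mathbf 1$. Therefore
$$u_j^{(k)}=\int F(y_0,\dots,y_{j-1},y')\,(\Psi\psi)(y'-x^1v)\,dy' .$$
Here $\Psi$ is the linear combination of the variables $\mathbb E[\prod_bH_r(\xi_{i_b})\,|\,y^\circ]$ with coefficients $\mathbb E[\varphi(X_1^2)\prod_b\gamma(S_{i_b})\,|\,S^2_j=x^2]$. It belongs to the chaos of order $rk$.

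For $k_2\le5q+2$, the $k_2$-th derivatives of these coefficients in $x^2$ are bounded by $C^{k+1}\kappa^{-k_2/2}$. Apply (4.5) to $\partial_2^{k_2}\Psi$, and apply (W3) and (4.3) once for each derivative in $x^1$. For $k_1+k_2\le5q+2$ we get
$$|\partial_1^{k_1}\partial_2^{k_2}u_j^{(k)}|\le C^{k+1}\kappa^{-k_2/2}\tau_n^k\Big(\frac1{k!}+\frac{C_k}\kappa\Big)^{1/2}.\tag{4.10}$$
The case $j=n$ is immediate. In particular,
$$\limsup\ \sup_F\max_j\|u_j^{(k)}\|_{5q+1}\le b_k:=C^{k+1}\tau^k/\sqrt{k!}.$$

*Step 4: energies.* Let $E_k=\limsup\sup_F\mathcal E(u^{(k)})$. Note that $\|s_j^{(k)}\|_{4q}\le C\delta^{r/2}\|u_{j+1}^{(k-1)}\|_{5q+1}$. Lemma 3.3 and (4.7) give $E_0\le Cb_0^2$ and
$$E_k\le C\big(b_k^2+\tau b_kE_{k-1}^{1/2}+\tau^2b_{k-1}^2\big),\qquad k\ge1.$$
Thus all the $E_k$ are finite. Since $b_k\to0$, they tend to zero, and $E_1=0$ if $\tau=0$.

The operator $R$ commutes with $\partial_2$, so $\partial_2u^{(k)}$ has source $\partial_2s^{(k)}$. By (4.10),
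$$\|\partial_2u_j^{(k)}\|_{5q+1}\le C_k\kappa^{-1/2},\qquad\|\partial_2s_j^{(k)}\|_{4q}\le C_k\delta^{r/2}\kappa^{-1/2}.$$
Since $n\delta^{r/2}=\tau_n\sqrt\kappa$, Lemma 3.3 gives $\mathcal E(\partial_2u^{(k)})\le C_k\kappa^{-1/2}$.

By (4.8), the double sum in (4.9) is now at most $o(\tau_n)+C_l\delta^{(m-1)/2}$. By (4.7), the last sum is at most $\tau_n(CE_l^{1/2}+o(1))$. Take the supremum over $F$ and put $\alpha_l=CE_l^{1/2}$. ■

## 5 Limit theorem and lower bounds

### 5.1 Main result

Let $\beta$ and $Z$ be independent real Brownian motions, and define
$$\varrho(\varphi)=\mathbb E\Big[\varphi(\beta_1)\exp\Big(\tau\int_0^1g(\beta_t)dZ_t-\frac{\tau^2}2\int_0^1g(\beta_t)^2dt\Big)\,\Big|\,Z\Big].$$
This is the unnormalised filter for the signal $\beta$ and the sensor $\tau g$, evaluated on pure noise.

**Theorem 5.1** *Consider the model (4.1), any cubature formula of degree $m\ge2$, and a test function $\varphi\in C_b^\infty(\mathbb R)$ of the second coordinate. Let $\kappa\to\infty$ and $\tau_n=\kappa^{\ell/2}n^{-(\ell-1)/2}\to\tau$. The following statements hold under $\mathbb P^n$. If $\ell\le3$, they also hold under $\mathbb P$.*

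1. *If $0<\tau<\infty$, then $(\Lambda^n(\varphi),\Lambda^n(\mathbf 1))$ converges in law to $(\varrho(\varphi),\varrho(\mathbf 1))$, and*
$$\bar\pi^n(\varphi)\Longrightarrow\frac{\varrho(\varphi)}{\varrho(\mathbf 1)} .$$
*If $g$ is not constant, $\mathbb E|\bar\pi^n(g)-\pi(g)|$ has a strictly positive limit.*

2. *If $\tau=0$ and $\ell=m$, then*
$$\frac{\bar\pi^n(\varphi)-\pi(\varphi)}{\tau_n}\Longrightarrow\int_0^1\operatorname{Cov}\big(\varphi(\beta_1),g(\beta_t)\big)\,dZ_t .$$

**Proof.** Expanding the stochastic exponential for fixed $\beta$ and then averaging gives $\varrho(\varphi)=\sum_k\tau^kI_k(f_k)$ in $L^2$. Apply Proposition 4.3 and Lemma 4.2 for fixed $l$, and then let $l\to\infty$. This yields $\Lambda^n(\varphi)\Rightarrow\varrho(\varphi)$. Linearity in $\varphi$ gives joint convergence. Since $\varrho(\mathbf 1)>0$, the ratios converge too.

For $\varphi=g-\pi(g)$, the continuous kernel $f_1$ satisfies $f_1(1)=\operatorname{Var}g(\beta_1)$. If $g$ is not constant this is positive, so $\varrho(\varphi)$ is not almost surely zero. As $\bar\pi^n(\varphi)$ is uniformly bounded, part 1 follows.

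For part 2, centre $\varphi$ so that $f_0=\pi(\varphi)=0$. When $\ell=m$ we have $\delta^{(m-1)/2}=\tau_n\kappa^{-1/2}$. Proposition 4.3 with $l=1$ gives $\tau_n^{-1}\Lambda^n(\varphi)-I_1^n(f_1)\to0$ in $L^1$. Also $\Lambda^n(\mathbf 1)\to1$ in $L^1$, by Theorem 3.4. Lemma 4.2 now gives the claim.

If $\ell\le3$, then $\sqrt n\,\delta^2\le\tau_n\sqrt\delta\to0$. The last assertion of Lemma 4.1 transfers both parts to $\mathbb P$. ■

**Example 5.2** A non-constant $g$ can be obtained whenever $p\ge2$ and $\chi$ is not constant on the unit sphere: let $e$ run along a suitable great circle and take $\tilde e=e'$. For instance, the four straight paths ending at $(\pm1,\pm1)$, with equal weights, form a formula with $m=\ell=3$. With $e(z)=(\cos z,\sin z)$,
$$\chi(e(z))=-2(\cos^4z+\sin^4z),\qquad g(z)=-\frac{3+\cos4z}{32\sqrt3}.$$
At $n\asymp\kappa^{3/2}$ the cubature filter behaves as though it were receiving measurements of $\cos4X^2$, although the data are independent of $X^2$.

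### 5.2 Sharpness of the threshold for every formula

We first state the case of a constant frame in terms of random walks. Below, $\Phi$ is the standard normal distribution function.

**Corollary 5.3** *Consider a random walk whose steps have a finitely supported law with mean zero and variance one. Suppose that the moments of the steps agree with the Gaussian ones up to order $\ell$, and differ by $\chi\ne0$ at order $r=\ell+1$. Observe the first $n$ positions with independent $\mathcal N(0,\eta_n^2)$ errors. Let $d_n$ be the total variation distance from the corresponding observations of a standard Gaussian walk. If $n\to\infty$ and $n/\eta_n^\ell\to\tau^2\in[0,\infty]$, then*
$$d_n\longrightarrow2\Phi\Big(\frac{\tau|\chi|}{2\sqrt{2^\ell\,r\,r!}}\Big)-1 .$$
*For the simple random walk, $\ell=3$ and the limit is $2\Phi(\tau/(16\sqrt3))-1$.*

**Proof.** Straight paths in $\mathbb R^2$ whose end points consist of two independent steps form a cubature formula of degree 2, with the same $\ell$. Use (4.1) with $e=(1,0)$, $\tilde e=(0,1)$ and $\kappa=n/\eta_n$. Then $\tau_n^2=n/\eta_n^\ell$, the function $g$ is constant, and $\Lambda^n(\mathbf 1)$ is the likelihood ratio of the two observation laws.

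For $0<\tau<\infty$ we have $\kappa\to\infty$, and Theorem 5.1 gives
$$d_n=\mathbb E_{\mathbb P^n}(1-\Lambda^n(\mathbf 1))^+\longrightarrow\mathbb E\big(1-e^{\tau gZ_1-\tau^2g^2/2}\big)^+=2\Phi(\tau|g|/2)-1.$$
Adding independent noise cannot increase total variation, so $d_n$ is non-increasing in $\eta_n$. The cases $\tau=0$ and $\tau=\infty$ follow by comparison. ■

**Corollary 5.4** *For any cubature formula of degree $m\ge2$, with $p\ge1$, choose a unit vector $e$ with $\chi(e)\ne0$. Take $X=e\cdot B$ and $h(x)=x$. As $n\to\infty$, with $\kappa=\kappa_n\ge1$,*
$$\mathbb E_{\tilde{\mathbb P}}|\bar\rho^n(\mathbf 1)-\rho^n(\mathbf 1)|\to0\quad\text{if and only if}\quad n/\kappa^{\ell/(\ell-1)}\to\infty .$$
*In particular, the factor $\kappa^{\ell/2}$ in Theorem 3.4 cannot be replaced by $o(\kappa^{\ell/2})$.*

**Proof.** By (2.2), the expectation equals $2d_n$ for the steps $e\cdot\zeta$ and $\eta_n=n/\kappa$. Apply Corollary 5.3 along subsequences. For the last assertion take $\tau_n\to1$, and note that then $\kappa/n\to0$. ■

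### 5.3 Consequences for the KLV particle filter

Both algorithms of [7] allocate $N$ particles to each level of the cubature tree. The number of particles at a node is a conditionally unbiased rounding, to an adjacent integer, of $N$ times its current weight. Induction on the level gives two properties:

* Given the data, the unnormalised output has expectation $\bar\rho^n$.
* For fixed $n$, $\kappa$ and data, the normalised output $\pi^{n,N}$ converges to $\bar\pi^n$ as $N\to\infty$.

By the first property and Jensen's inequality, the condition in Corollary 5.4 is necessary for the unnormalised particle approximations of $\rho^n$, whatever the number of particles. The second property gives the following.

**Corollary 5.5** *Take the model and the formula of Example 5.2. Suppose that either KLV particle filter satisfies*
$$\mathbb E_{\mathbb P}|\pi^{n,N}(g)-\pi(g)|\le K(\kappa)\,(N^{-1/2}+n^{-1})\qquad\text{for all }n,N .$$
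*Then $\liminf_{\kappa\to\infty}\kappa^{-3/2}K(\kappa)>0$.*

*Moreover, with $n=\lceil\kappa^{3/2}\rceil$, the error $\mathbb E_{\mathbb P}|\bar\pi^n(g)-\pi(g)|$ has a positive limit for this formula. For the same model and test function, it tends to zero for every formula of degree at least 5.*

**Proof.** For this choice of $n$ and $\ell=3$ we have $\tau_n\to1$, so Theorem 5.1 gives the positive limit. Letting $N\to\infty$ in the assumed bound, by bounded convergence, shows that $K(\kappa)/n$ stays bounded away from zero.

If $m\ge5$, the bound of Theorem 3.4 is $O(\kappa^{-1/2})$, and $\pi^n(g)=\pi(g)$. By Lemma 4.1, passing from $\mathbb P^n$ to $\mathbb P$ costs $O(\kappa^{-1/4})$. ■

**Remark 5.6** The inconsistency at the threshold also occurs for bounded sensors, as assumed in [7]. Replace the linear sensor by a function in $C_b^\infty$ that agrees with it on $[-b,b]$. Under each of $\mathbb P$, $\mathbb P^n$ and $\mathbb Q^n$, the data change only if the observed coordinate leaves this interval. That coordinate is a martingale of bounded variance plus a bounded drift, so this event has probability $O(b^{-2})$, uniformly in $n$ and $\kappa$.

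By (2.2), the unnormalised filters change by $O(b^{-2})$ in $L^1(\tilde{\mathbb P})$. Arguing as in (3.8), the absolute change in $\bar\pi^n(g)$, multiplied by $\Lambda^n(\mathbf 1)$, has $\mathbb P^n$-expectation $O(b^{-2})$. The limit of $\Lambda^n(\mathbf 1)$ is almost surely positive. Hence, for fixed $\tau\in(0,\infty)$ and large $b$, the errors shown above to have positive limits remain bounded away from zero.

**Remark 5.7** Theorem 3.4 compares the cubature filter with Picard's filter and does not estimate Picard's own error. We have not determined the limit of the normalised filter when $\tau_n\to\infty$, nor proved Theorem 5.1 under $\mathbb P$ when $\ell\ge4$.

## References

[1] Alberts, T., Khanin, K. & Quastel, J. 2014 The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.* **42**, pp. 1212–1256.

[2] Bakry, D., Gentil, I. & Ledoux, M. 2014 *Analysis and Geometry of Markov Diffusion Operators.* Springer.

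[3] Breuer, P. & Major, P. 1983 Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13**, pp. 425–441.

[4] Chen, H.-B. & Niles-Weed, J. 2022 Asymptotics of smoothed Wasserstein distances. *Potential Anal.* **56**, pp. 571–595. (The fixed-dimensional counterpart of Corollary 5.3: the number of matching moments governs the distance between two laws after Gaussian smoothing.)

[5] Crisan, D. & Ghazali, S. 2007 On the convergence rates of a general class of weak approximations of SDEs. *Stochastic differential equations: theory and applications*, pp. 221–248. World Scientific.

[6] Crisan, D., Kurtz, T. G. & Ortiz-Latorre, S. 2021 Particle representation for the solution of the filtering problem. Application to the error expansion of filtering discretizations. arXiv:2104.04773.

[7] Crisan, D. & Ortiz-Latorre, S. 2013 A Kusuoka-Lyons-Victoir particle filter. *Proc. R. Soc. A* **469**, 20130076.

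[8] Crisan, D. & Ortiz-Latorre, S. 2017 A high order time discretization of the solution of the non-linear filtering problem. arXiv:1711.08012.

[9] Janson, S. 1997 *Gaussian Hilbert Spaces.* Cambridge University Press.

[10] Komlós, J., Major, P. & Tusnády, G. 1976 An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, pp. 33–58.

[11] Kusuoka, S. 2001 Approximation of expectation of diffusion process and mathematical finance. *Adv. Stud. Pure Math.* **31**, pp. 147–165.

[12] Lee, W. & Lyons, T. 2015 The adaptive patched cubature filter and its implementation. arXiv:1509.04239.

[13] Lyons, T. & Victoir, N. 2004 Cubature on Wiener space. *Proc. R. Soc. Lond. A* **460**, pp. 169–198.

[14] Ogihara, T. & Tanaka, H. 2015 Asymptotic error distributions of the Euler method for continuous-time nonlinear filtering. arXiv:1511.06520.

[15] Picard, J. 1984 Approximation of nonlinear filtering problems and order of convergence. *Lecture Notes in Control and Inform. Sci.* **61**, pp. 219–236. Springer.

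[16] Picard, J. 1986 Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* **46**, pp. 1098–1125.

[17] Snow, L., Waxman, D. & Levine, M. E. 2026 Wiener-space cubature for nonlinear Gaussian filtering. arXiv:2610.04041.

[18] Talay, D. & Tubaro, L. 1990 Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* **8**, pp. 483–509.
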